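\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\gnd}{\mathrm{gnd}}
\newcommand{\wls}{\mathrm{wls}}
\newcommand{\si}{\mathrm{si}}
\newcommand{\bus}{\mathrm{bus}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conj}{conj}
\DeclareMathOperator{\rmse}{RMSE}

\begin{document}
\title{Spectral Initialization and Certification for Power System State Estimation with Inexact Voltage Magnitudes}
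\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power system state estimation recovers bus voltages from noisy measurements by minimizing a nonconvex weighted least-squares (WLS) objective. Guzel, McRae and Zhang recently analyzed a spectral angle estimate and a certificate of optimality for fixed voltage magnitudes. Their error bound multiplies magnitude errors by the norm of the admittance matrix. We prove that, for the same estimator, this norm can be replaced by the size of the metered currents at one bus. In the worst case, no estimator improves on the new bound by more than a constant factor. For random noise, the leading error term is smaller by a further factor of up to $\sqrt n$ on $n$ buses. We then give a spectral certificate for the full WLS problem, with free magnitudes and unequal active and reactive weights. It is exact below an explicit noise threshold. For Gaussian noise and magnitudes restricted to a wide band, the threshold depends on $n$ only through a logarithm and conditioning parameters. We also correct the earlier theory: classical observability does not imply recovery, and must be replaced by a complex analogue.
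\end{abstract}

\section{Introduction}

Grid operators rely on power system state estimation (PSSE) to turn measurements of complex power and voltage magnitude into an estimate of the voltage phasor at every bus. Since the work of Schweppe and Wildes~\cite{schweppe}, the usual estimator has been weighted least squares (WLS), computed by local refinement. The objective is nonconvex and can have spurious local minima~\cite{zlb}. One therefore needs both a good starting point and a way to check the final answer.

Guzel and Zhang~\cite{gz} supplied both for the subproblem in which the magnitudes are frozen. They rewrote it as phase synchronization, so that an eigenvector estimates the angles and an eigenvalue certifies optimality. The strongest guarantees that we know for these methods are due to Guzel, McRae and Zhang~\cite{gmz}. Their main theorem bounds the root-mean-square angle error of the eigenvector by
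\begin{equation}\label{eq:old}
4\sqrt2\pi\|d\|_\infty^{1/2}\,
\frac{\|B\|_\op\|\epsilon_s\|_{\infty,\obs}+3\|A\|_\op\|u_\gnd\|_\infty\|\epsilon_u\|_\infty}{\rho_\theta}.
\end{equation}
Here $\epsilon_s,\epsilon_u$ are the power and magnitude errors, $d$ holds the weights, $A$ stacks the admittance matrices, $B$ assigns meters to buses, and $\rho_\theta$ is the classical observability margin of the angles.

Two gaps remain. First, a single short line makes $\|A\|_\op$ very large. On the benchmarks in~\cite{gmz}, the coefficient of $\|\epsilon_u\|_\infty/\rho_\theta$ in \eqref{eq:old} exceeds $10^6$, while its fitted value is below $0.06$. Second, the certificate says nothing about the magnitudes, and it requires equal active and reactive weights. Removing these restrictions is posed as future work in~\cite{gmz}.

This paper addresses both gaps. Our main result, Theorem~\ref{thm:si}, shows that for magnitude errors of up to $20\%$ the same eigenvector has error at most
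\[
\eta\coloneqq\frac{14\|d\|_\infty^{1/2}\|B\|_\op\|\epsilon_s\|_{\infty,\obs}+25\,I_{\max}\|\epsilon_u\|_\infty}{\gamma},
\]
where $I_{\max}$ is the largest weighted norm of the metered currents at a bus. The denominator $\gamma$ is the singular value that the proofs in~\cite{gmz} actually use. It is identified there with $\rho_\theta$, but we show that the two can differ and that \eqref{eq:old} is false as stated. Bound \eqref{eq:old} does hold with $\gamma$ in the denominator, and we compare against this corrected form.

In Section~\ref{sec:cert} we construct a certificate for the full WLS problem from one sparse Hermitian $n\times n$ matrix. Below an explicit noise threshold, the WLS estimate is unique and the certificate is exact. Below a second threshold, descent from the eigenvector converges to this estimate. Neither threshold deteriorates as $\|A\|_\op\to\infty$ with the other parameters fixed. For Gaussian noise we also remove the factor $\sqrt n$ that appears in the certification threshold of~\cite{gmz}, for optimality among states whose magnitudes lie within $50\%$ of the measured ones.

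The first improvement has a simple cause. An eigenvector need not have entries of unit modulus, so it can absorb a magnitude error in its own moduli, and rounding then discards that error. The exact solution of the frozen-magnitude problem has no such freedom. Section~\ref{sec:examples} gives a network on which it is wrong by a constant angle while the eigenvector is exact.

Several of our ingredients have precedents. Reading a power measurement as an equivalent admittance is the basis of the linear estimators in~\cite{jovicic,li}. Treating diagonal scalings multiplicatively is the theme of relative perturbation theory~\cite{ei}. The eigenvector method is due to Singer~\cite{singer}, and our certificate extends the dual certificate of~\cite{bbs,boumal}. Deterministic bounds on weighted graphs~\cite{fkm} and sharp bounds for Gaussian noise~\cite{zb,ayz} are known for synchronization, but they concern pairwise measurements and do not cover bus injections. Conic relaxations of the full PSSE problem are studied in~\cite{zhu,zml}. The guarantees in~\cite{zml} concern the error of a penalized estimator, rather than optimality for the noisy WLS objective.

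\subsection*{Notation}

The symbol $\odot$ is the entrywise product and $\jj=\sqrt{-1}$. Quotients, powers, moduli and inequalities of vectors are entrywise. Singular values $\sigma_i$ are in decreasing order, $M^+$ is the pseudoinverse, and $M_{:,i}$ is the $i$-th column. We write $\Pi=I-\one\one^T/n$ for the projector onto $\one^\perp$ in $\C^n$.

\section{Background}

\subsection{Complex power equations}

We use the model of~\cite{gmz}. A network with $n\ge2$ buses has $m\ge n$ possible power meters, which read
\[
s(v)=\conj(Av)\odot(Bv),\qquad v\in\C^n.
\]
The matrix $A\in\C^{m\times n}$ maps voltages to bus and branch currents. Each row of $B\in\{0,1\}^{m\times n}$ has a single one, which marks the bus of that meter.

For $y\in\C^m$, let $y_{(i)}$ collect the entries belonging to meters at bus $i$, and put $\|y\|_\bus\coloneqq\max_i\|y_{(i)}\|$. The columns of $B$ have disjoint supports, so each bus has at most $\|B\|_\op^2$ meters and
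\begin{equation}\label{eq:bus}
\|y\|/\sqrt n\le\|y\|_\bus=\|\Diag(y)B\|_\op\le\|B\|_\op\|y\|_\infty.
\end{equation}

\subsection{Weighted least-squares formulation}

The true state is $v_\gnd=u_\gnd\odot x_\gnd$, where $u_\gnd>0$ and $x_\gnd=\exp(\jj\theta_\gnd)$. With $s_\gnd=s(v_\gnd)$, the data are $\tilde s=s_\gnd+\epsilon_s$ and $\tilde u=u_\gnd+\epsilon_u>0$. Relative magnitude errors are described by
\[
t\coloneqq\tilde u/u_\gnd,\qquad\zeta\coloneqq\|t-\one\|_\infty.
\]
Given nonnegative weights and $\|y\|_w^2=\sum_kw_k|y_k|^2$, the WLS problem is
\begin{equation}\label{eq:wls}\tag{WLS}
\min_{v\in\C^n}\ f(v)\coloneqq\|\Re(s(v)-\tilde s)\|_{w_p}^2+\|\Im(s(v)-\tilde s)\|_{w_q}^2+\bigl\||v|-\tilde u\bigr\|_{w_u}^2.
\end{equation}
Absent measurements have weight zero. We set $d=\min(w_p,w_q)$, $D=\Diag(d)$, $\bar D=\Diag(\max(w_p,w_q))$, and $\|\epsilon_s\|_{\infty,\obs}=\max\{|\epsilon_{s,k}|:d_k>0\}$.

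The data do not determine a global phase, so uniqueness always means uniqueness up to that phase. Angle errors are measured by
\[
\rmse(\theta,\theta')\coloneqq\frac1{\sqrt n}\min_{\theta_0\in\R,\,k\in\mathbb Z^n}\|\theta-\theta'-\theta_0\one-2\pi k\|.
\]
Averaging the squared error over $\theta_0\in[0,2\pi]$ shows that $\rmse\le\pi/\sqrt3$ always.

\subsection{The spectral initializer}

If $w_p=w_q$ and the magnitudes are frozen at $\tilde u$, then \eqref{eq:wls} becomes~\cite[Prop.~2]{gmz}
\begin{equation}\label{eq:P}\tag{P}
\min_{|x|=\one}\|Cx\|^2,\qquad C\coloneqq D^{1/2}\bigl[\Diag(B\tilde u)A\Diag(\tilde u)-\Diag(\conj\tilde s)B\bigr].
\end{equation}
We use this matrix $C$ for arbitrary weights. Let $x_{\min}$ be any eigenvector for the smallest eigenvalue of $C^*C$, scaled to $\|x_{\min}\|=\sqrt n$. The spectral initializer is $\theta_\si\coloneqq\arg x_{\min}$, with $\arg0=0$.

\subsection{Observability}

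The classical observability margin $\rho$ is the $(2n-1)$-th singular value of the weighted measurement Jacobian with respect to $(\theta,u)$ at the true state~\cite{fetzer,gmz}. We write $\rho_\theta$ for its limit when $w_p=w_q$ and $w_u\to\infty$, which is the margin in \eqref{eq:old}. It equals the $(n-1)$-th singular value of the real Jacobian with respect to $\theta$ alone.

\section{Magnitude Errors as a Change of Variables}

\subsection{Relative coordinates}

We compare states by their entrywise ratio. The relevant matrix is
\[
L(v)\coloneqq\Diag(\conj(Bv))A\Diag(v)-\Diag(\conj s(v))B,
\]
which satisfies $L(v)\one=0$. Define
\[
G\coloneqq D^{1/2}L(v_\gnd),\qquad\bar G\coloneqq\bar D^{1/2}L(v_\gnd),\qquad\gamma\coloneqq\sigma_{n-1}(G).
\]
We call $\gamma$ the \emph{complex margin}. It satisfies $\|Gz\|\ge\gamma\|\Pi z\|$ for all $z\in\C^n$.

\begin{lem}\label{lem:id}
For all $v,y,z\in\C^n$,
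\begin{align}
\conj[s(v\odot z)-s(v)]&=\conj(Bz)\odot L(v)z+\conj(s(v))\odot B(|z|^2-\one),\label{eq:diff}\\
L(v\odot y)z&=\conj(By)\odot\bigl[L(v)(y\odot z)-(L(v)y)\odot Bz\bigr].\label{eq:base}
\end{align}
Moreover, with $e\coloneqq D^{1/2}\conj\bigl(\tilde s/(Bt)^2-s_\gnd\bigr)$,
\begin{equation}\label{eq:factor}
C=\Diag\bigl(B(t\odot x_\gnd)\bigr)\,\bigl[G-\Diag(e)B\bigr]\,\Diag(t\odot\conj x_\gnd).
\end{equation}
\end{lem}
\begin{IEEEproof}
We use $B\Diag(y)=\Diag(By)B$ throughout. By definition,
\[
\conj(Bv)\odot A(v\odot z)=L(v)z+\conj(s(v))\odot Bz.
\]
Multiplying by $\conj(Bz)$ gives \eqref{eq:diff}. Apply the same display at $y\odot z$ and at $y$ to the two terms of $L(v\odot y)z$. The terms containing $s(v)$ cancel, leaving \eqref{eq:base}. Finally,
\[
G-\Diag(e)B=D^{1/2}\bigl[\Diag(\conj(Bv_\gnd))A\Diag(v_\gnd)-\Diag(\conj(\tilde s)/(Bt)^2)B\bigr],
\]
and multiplying by the two diagonal factors gives $C$.
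\end{IEEEproof}

In \eqref{eq:factor}, the magnitude errors enter through two well-conditioned scalings and through the \emph{effective noise} $e$. To first order, $e$ equals
\[
e_\lin\coloneqq D^{1/2}\conj\bigl(\epsilon_s-2s_\gnd\odot B(t-\one)\bigr).
\]
Since $|s_\gnd\odot B(t-\one)|=|Av_\gnd|\odot|B\epsilon_u|$, magnitude errors are multiplied only by currents.

\subsection{The complex margin and classical observability}

Setting the noise to zero in \eqref{eq:factor} shows that $\gamma=\sigma_{n-1}(C_0)$, where $C_0$ is the noiseless version of $C$. Lemma~4 of~\cite{gmz} asserts that this number equals $\rho_\theta$. However, $\rho_\theta$ is a minimum over real directions and $\gamma$ is a minimum over complex ones.

\begin{prop}\label{prop:margin}
Let $w_p=w_q$. Then $\gamma\le\rho_\theta$, with equality if only branch flows are metered. There is a three-bus network with two states that have different relative angles, identical noiseless data, $\rho_\theta=1$ and $\gamma=0$. Hence no estimator satisfies \eqref{eq:old} on every network.
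\end{prop}
\begin{IEEEproof}
Differentiating \eqref{eq:diff} along $|z|=\one$ shows that $\rho_\theta$ is the minimum of $\|Gz\|$ over real unit vectors $z\perp\one$. This gives $\gamma\le\rho_\theta$. A branch row of $G$ is supported on two entries that sum to zero, so it is a complex multiple of a real vector. If all nonzero rows are of this kind, then $G^*G$ is real and the minima agree.

Join bus 1 to buses 2 and 3 by lines of admittance $-\jj$. Meter only the injection at bus 1, with unit weight. The states $(1,e^{\pm\jj\pi/4},e^{\mp\jj\pi/4})$ have the same injection and the same magnitudes. The only possibly nonzero entry of $Gz$ is
\[
-\jj\bigl[e^{\pm\jj\pi/4}(z_1-z_2)+e^{\mp\jj\pi/4}(z_1-z_3)\bigr].
\]
Thus $G$ has rank one and $\gamma=0$. For real $z$ we have $\|Gz\|^2=(z_1-z_2)^2+(z_1-z_3)^2$, so $\rho_\theta=1$.
\end{IEEEproof}

From now on we assume $\gamma>0$.

\section{Spectral Initialization}\label{sec:init}

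Factorization \eqref{eq:factor} suggests comparing $x_{\min}$ with $x_\gnd/t$ instead of $x_\gnd$. The two vectors have the same angles, but $\|C(x_\gnd/t)\|$ is controlled by $\|e\|$ alone.

\begin{lem}\label{lem:eig}
Suppose $\zeta\le1/5$ and $q\coloneqq\|e\|_\bus/\gamma<1$, and put $\chi=(1+\zeta)/(1-\zeta)$. There is $c\in\C$ such that $h\coloneqq c\,t\odot\conj(x_\gnd)\odot x_{\min}-\one$ satisfies
\begin{equation}\label{eq:eig1}
\|h\|\le\frac{\chi^2\|e\|}{(1-q)\gamma},\qquad\|Gh-e-e\odot Bh\|\le\chi\|e\|.
\end{equation}
If $q\le1/4$, then also
\begin{equation}\label{eq:eig2}
\|h-G^+e\|\le13(q+\zeta)\|e\|/\gamma.
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:eig}. Rounding the eigenvector gives the main result.

\begin{thm}[Spectral initialization]\label{thm:si}
Suppose $\gamma>0$ and $|\epsilon_u|\le u_\gnd/5$. Let $I_{\max}\coloneqq\|D^{1/2}Av_\gnd\|_\bus$ and
\[
\eta\coloneqq\frac{K_s\|\epsilon_s\|_{\infty,\obs}+K_u\|\epsilon_u\|_\infty}{\gamma},\qquad K_s=14\|d\|_\infty^{1/2}\|B\|_\op,\qquad K_u=25I_{\max}.
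\]
Then
\begin{align}
\rmse(\theta_\si,\theta_\gnd)&\le\eta,\label{eq:main}\\
\rmse(\theta_\si,\theta_\gnd)&\le\frac{\pi}{\sqrt n}\|G^+e_\lin\|+\eta(\eta+6\zeta).\label{eq:first}
\end{align}
\end{thm}
\begin{IEEEproof}
Put $a=\|D^{1/2}\epsilon_s\|_\bus$ and $b=\|D^{1/2}(s_\gnd\odot B(t-\one))\|_\bus$, so that $14a+25b\le\gamma\eta$. For $t_i\ge4/5$,
\[
t_i^{-2}\le\tfrac{25}{16},\qquad|t_i^{-2}-1|\le\tfrac{45}{16}|t_i-1|,\qquad|t_i^{-2}-1+2(t_i-1)|\le\tfrac{65}{16}(t_i-1)^2.
\]
Consequently,
\begin{equation}\label{eq:qeta}
q\le\frac{25a+45b}{16\gamma}\le\frac{9\eta}{80},\qquad\frac{\|e-e_\lin\|_\bus}{\gamma}\le\zeta\,\frac{45a+65b}{16\gamma}\le0.21\,\zeta\eta.
\end{equation}

Write $\mathcal R=\rmse(\theta_\si,\theta_\gnd)$. If $w=|w|e^{\jj\psi}$ with $|\psi|\le\pi$, then $|\psi|\le\pi|w-1|$. Indeed, $|w-1|\ge|\sin\psi|$ when $|\psi|\le\pi/2$, and $|w-1|\ge1$ otherwise. For $q<1$, apply this to the entries of $\one+h$ and use \eqref{eq:eig1} and \eqref{eq:bus}:
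\begin{equation}\label{eq:round}
\mathcal R\le\frac{\pi\|h\|}{\sqrt n}\le\frac{\pi\chi^2q}{1-q}.
\end{equation}
Since $\mathcal R\le\pi/\sqrt3$ and $\chi^2\le9/4$, we obtain
\[
\mathcal R\le(\pi\chi^2+\mathcal R)q\le\pi\bigl(\tfrac94+\tfrac1{\sqrt3}\bigr)q\le\tfrac{80}9q.
\]
The final bound is trivial for $q\ge1$. Together with \eqref{eq:qeta}, it proves \eqref{eq:main}.

For $q\le1/4$, \eqref{eq:eig2} and the first inequality in \eqref{eq:round} give
\[
\mathcal R\le\pi\|G^+e\|/\sqrt n+41q(q+\zeta).
\]
This also holds for $q>1/4$, because $41/16>\pi/\sqrt3$. By \eqref{eq:qeta}, the last term is at most $0.52\eta^2+4.7\zeta\eta$, and replacing $e$ by $e_\lin$ costs at most $0.7\zeta\eta$. This proves \eqref{eq:first}.
\end{IEEEproof}

The constant $K_s$ is smaller than its counterpart in \eqref{eq:old}, since $4\sqrt2\pi>17$. The gain in $K_u$ is unbounded, because a line of very large admittance can carry an ordinary current. At a bus without a voltmeter, the theorem applies with $\tilde u_i$ set to the nominal voltage, provided this is within $20\%$ of the truth.

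Bound \eqref{eq:first} shows that, to leading order, only the noise in the weakly observed directions matters. The number of such directions is measured by the \emph{effective rank}
\[
\reff\coloneqq\gamma^2\|G^+\|_F^2=\sum_{i=1}^{n-1}\frac{\gamma^2}{\sigma_i(G)^2}\in[1,n-1].
\]

\begin{cor}[Random noise]\label{cor:random}
Let the entries of $\epsilon_s$ and $\epsilon_u$ be independent and centered, with $\eta\le\eta_0$ and $\zeta\le\zeta_0\le1/5$ almost surely. Put $\sigma^2=\max_kd_k\E|\epsilon_{s,k}|^2+4I_{\max}^2\max_i\E\epsilon_{u,i}^2$. Then
\[
\bigl(\E\rmse(\theta_\si,\theta_\gnd)^2\bigr)^{1/2}\le\frac{\pi\sigma}{\gamma}\sqrt{\frac{\reff}{n}}+\eta_0(\eta_0+6\zeta_0).
\]
\end{cor}
\begin{IEEEproof}
The covariance of $e_\lin$ is block diagonal by bus. Each block is a diagonal matrix from $\epsilon_s$ plus a rank-one matrix from $\epsilon_{u,i}$, and has norm at most $\sigma^2$. Hence $\E\|G^+e_\lin\|^2\le\sigma^2\|G^+\|_F^2$. Now use \eqref{eq:first} and Minkowski's inequality.
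\end{IEEEproof}

\section{Spectral Certification}\label{sec:cert}

We now free the magnitudes. In this section $w_p,w_q$ are arbitrary, subject to $\gamma>0$, and the entries of $w_u$ are positive and finite. We first compare a candidate with the states in
\[
\Omega\coloneqq\{v\in\C^n:\tilde u/2\le|v|\le3\tilde u/2\}.
\]
For $v\in\Omega$, write $u=|v|$ and $a=\tilde u/(2u)$, and define
\begin{align*}
\mu&\coloneqq w_p\odot\Re(s(v)-\tilde s)-\jj\,w_q\odot\Im(s(v)-\tilde s),\\
\tau&\coloneqq w_u\odot u\odot(u-\tilde u)+2B^T\Re(\mu\odot s(v)),\\
\alpha_i&\coloneqq\left[\frac1{a_i^2}+\Bigl(1+\frac1{a_i}\Bigr)^2\frac{\|(D^{1/2}s(v))_{(i)}\|^2}{w_{u,i}u_i\tilde u_i}\right]^{-1}.
\end{align*}
The certificate matrix $S(v)$ is given by
\begin{align*}
N(v)&\coloneqq L(v)^*\Diag(\mu)B+B^T\Diag(\conj\mu)L(v)+\Diag(\tau),\\
S(v)&\coloneqq L(v)^*\Diag(d\odot B\alpha)L(v)+N(v).
\end{align*}
It depends only on $v$ and the data, and is invariant under a global phase. If $w_p=w_q$, $u=\tilde u$ and $\alpha$ is replaced by $\one$, its off-diagonal part is that of the certificate in~\cite{gz,gmz}, up to a diagonal unitary similarity. The factors $\alpha_i$ account for the freedom of a competing state to change its magnitudes.

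\begin{prop}\label{prop:cert}
For every $v\in\Omega$,
\[
0\le f(v)-\min_\Omega f\le\delta(v)\coloneqq\one^TS(v)\one+9\|a\|^2\max\{0,-\lambda_{\min}(S(v))\}.
\]
If $f(v)\le\frac14\min_iw_{u,i}\tilde u_i^2$, then $\min_\Omega f$ is the optimal value of \eqref{eq:wls}.
\end{prop}

The proof is in Appendix~\ref{app:cert}. To state when the certificate is exact, put $\omega=w_u^{1/2}\odot u_\gnd$ and
\[
\gamma_*\coloneqq\min\{\gamma,\min_i\omega_i\},\qquad\kappa\coloneqq\frac{\max_i\min\{\omega_i,\|\bar G_{:,i}\|\}}{\gamma},\qquad\kappa_u\coloneqq\frac{\|\omega\|_\infty}{\gamma_*}\ge\max\{1,\kappa\}.
\]
Let $K\ge1$ be the smallest number such that
\begin{equation}\label{eq:K}
\|\bar Gz\|\le K\|Gz\|\ \text{ for all }z,\qquad\|(\bar D^{1/2}s_\gnd)_{(i)}\|\le K\omega_i\ \text{ for all }i.
\end{equation}
It is finite because $\gamma>0$. For example, if power is metered in pairs with weight $\sigma_s^{-2}$ and magnitudes have weight $\sigma_u^{-2}$, then $K\le\max\{1,\|Av_\gnd\|_\bus\,\sigma_u/\sigma_s\}$.

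\begin{thm}[Spectral certification]\label{thm:cert}
Let $\epsilon\coloneqq f(v_\gnd)^{1/2}$ be the weighted norm of the noise, and put
\[
\epsilon_*\coloneqq\frac{\gamma_*}{400K^3(\kappa+1)}.
\]
\begin{enumerate}
\item[(a)] If $\epsilon\le\epsilon_*$, then \eqref{eq:wls} has a unique solution $v_\wls$. It lies in $\Omega$, and it is the only stationary point with $f\le\epsilon_*^2$. For $v\in\Omega$, we have $\delta(v)=0$ exactly when $v=v_\wls$ up to phase.
\item[(b)] If $\epsilon\le\epsilon_*/(25K^2\kappa_u)$, then in addition
\[
f(\tilde u\odot x_{\min})\le\epsilon_*^2,\qquad\rmse(\arg v_\wls,\theta_\gnd)\le\frac{3\epsilon}{\rho\sqrt n}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:exact}. Under (b), consider any iteration that starts at the \emph{unrounded} point $\tilde u\odot x_{\min}$, never increases $f$, and has only stationary limit points. Sublevel sets of $f$ are compact, so by (a) the iteration converges to $v_\wls$ up to phase. Part (b) also shows the proper role of the classical margin: once $\gamma$ has secured global recovery, $\rho$ controls the final accuracy.

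If $\epsilon_u=0$, $w_p=w_q$ and $w_u\to\infty$, then $K=1$ and $\kappa$ becomes the condition number $\kappa_\infty=\max_i\|G_{:,i}\|/\gamma$ of~\cite{gmz}. The hypothesis of (a) then matches that of~\cite[Lem.~8]{gmz} up to an absolute constant. For finite weights, $\kappa\le\|\omega\|_\infty/\gamma$ however large the admittances are.

With inverse-variance weights, $\epsilon$ is at least of order $\sqrt n$. Theorem~\ref{thm:cert}, like~\cite[Thm.~9]{gmz}, then needs a margin of at least that order. The next result removes this requirement for optimality over $\Omega$.

\begin{thm}[Gaussian noise]\label{thm:gauss}
There is an absolute constant $c_0$ with the following property. Suppose that the errors in the real measurements of positive weight are independent centered Gaussians, with variances equal to the inverse weights. Let $p\in(0,1)$ and $\bar K=\max\{K,\kappa_u\}$. If
\begin{equation}\label{eq:gauss}
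\gamma_*\ge c_0\bar K^{c_0}\,\reff^{1/4}\Bigl(\|B\|_\op+\sqrt{\log(n/p)}\Bigr),
\end{equation}
then, with probability at least $1-p$, we have $\tilde u>0$, the objective $f$ has a unique minimizer over $\Omega$, and $\delta$ vanishes exactly at this minimizer.
\end{thm}

The proof is in Appendix~\ref{app:gauss}. Optimality over all of $\C^n$ follows whenever the computable condition in Proposition~\ref{prop:cert} also holds.

\section{Examples}\label{sec:examples}

The networks below have no shunts, and their meters have unit weights.

\subsection{Both terms of the error bound are necessary}

Join two buses by a line of admittance $-\jj$ and meter the flow at bus 1. Let $v=(1,e^{\jj\psi})$ with $0<\psi\le\pi/3$. Then $\gamma=\sqrt2$ and $I_{\max}=2\sin(\psi/2)$. For small $b>0$, the state
\[
v'=(1+b)\Bigl(1,\ 1-\frac{1-e^{\jj\psi}}{(1+b)^2}\Bigr)
\]
has the same metered power. Its magnitudes are $1+b$ and $1+(2\cos\psi-1)b+O(b^2)$, and its angle difference is $\psi-2b\sin\psi+O(b^2)$. The exact data of $v'$ are therefore also data for $v$ with $\epsilon_s=0$ and $\|\epsilon_u\|_\infty=b$. On one of the two states, any estimator has error at least $\frac12b\sin\psi-O(b^2)$. For small $b$ this exceeds $0.6\,I_{\max}b/\gamma$.

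Likewise, the state $(1,e^{\jj(\psi+b)})$ changes the power by at most $b$, and forces an error of $b/4\ge0.35\,b/\gamma$. Thus neither $K_s$ nor $K_u$ can be reduced by more than an absolute factor uniformly over networks, whatever the estimator.

\subsection{Solving the frozen-magnitude problem can destroy accuracy}

Join bus 1 to bus 2 with admittance $-\jj Y$, where $Y\ge5$, and to bus 3 with admittance $1$. Meter the injection at bus 1 and the flow from bus 1 to bus 2. Take $v_\gnd=\one$, $\epsilon_s=0$ and $\tilde u=(1,1-b/Y,1)$, with $0<b\le1$. We have $\gamma\ge1/\sqrt3$, since
\[
\|\Pi z\|^2\le|z_1-z_2|^2+|z_1-z_3|^2\le3\|Gz\|^2.
\]
No current flows, so $\eta=0$ and $\theta_\si$ is exact.

In \eqref{eq:P}, fix $x_1=1$ and put $c=-\jj(Y-(Y-b)x_2)$. The objective is $|c|^2+|c+1-x_3|^2$, and $|c|\ge b$. The choice $(x_2,x_3)=(1,e^{-\jj b})$ has value at most $b^2+b^4/4$. Every minimizer therefore has $|c+1-x_3|\le b^2/2$, and so $|1-x_3|\ge b/2$. Its angle error is at least
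\[
\frac{b}{2\sqrt6}\ge\frac{Y\|\epsilon_u\|_\infty}{5}.
\]
With $b=1$ and $Y\to\infty$, the noise tends to zero while this error stays above $1/5$. The factor $\|A\|_\op$ is thus unavoidable in the bound for \eqref{eq:P} in~\cite[Thm.~6]{gmz}. An argument that treats the eigenvector and the solution of \eqref{eq:P} alike cannot yield Theorem~\ref{thm:si}.

\subsection{Comparison with reported experiments}

We have run no new experiments, but the constants $\tilde K_s,\tilde K_u$ fitted in~\cite[Table~I]{gmz} allow two rough checks. Across twenty systems, $\tilde K_u/\tilde K_s$ lies between $0.47$ and $5.2$. This is the scale of a per-unit current, as Theorem~\ref{thm:si} suggests, whereas the corresponding ratio in \eqref{eq:old} exceeds $2\cdot10^4$. Also, $\sqrt n\,\tilde K_s$ stays between $0.29$ and $0.55$ as $n$ ranges from $1354$ to $13659$. This is consistent with Corollary~\ref{cor:random} if $\reff$ is bounded on these systems.

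\section{Conclusions}

The sensitivity of spectral initialization to magnitude errors is set by the currents in the network, with no factor for the size of its admittances. The same relative coordinates give a certificate for the full WLS problem and, at low noise, a proof that descent from the eigenvector finds the solution. These global guarantees rest on the complex margin, which cannot be replaced by the classical one.

Some limitations remain. The constants in Section~\ref{sec:cert} are conservative, and the certificate needs a positive magnitude weight at every bus. We have proved convergence of refinement under Theorem~\ref{thm:cert}(b), but not throughout the regime of Theorem~\ref{thm:gauss}.

\appendices

\section{Spectral Initialization (Lemma~\ref{lem:eig})}\label{app:eig}

Write $x_\gnd/t=cx_{\min}+y$ with $y\perp x_{\min}$. Then $h=-t\odot\conj(x_\gnd)\odot y$. Put $M=G-\Diag(e)B$ and
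\[
r\coloneqq M(\one+h)=Gh-e-e\odot Bh.
\]
Since $x_{\min}$ is an eigenvector of $C^*C$, we have $Cx_{\min}\perp Cy$. Hence \eqref{eq:factor} and $M\one=-e$ give
\begin{equation}\label{eq:pyth}
\|(Bt)\odot r\|^2+\|Cy\|^2=\|C(x_\gnd/t)\|^2\le(1+\zeta)^2\|e\|^2.
\end{equation}
By \eqref{eq:factor}, \eqref{eq:bus} and Weyl's inequality,
\[
\|Cy\|\ge\sigma_{n-1}(C)\|y\|\ge(1-\zeta)^2(1-q)\gamma\|y\|.
\]
Since $\|h\|\le(1+\zeta)\|y\|$, both bounds in \eqref{eq:eig1} follow.

Now let $q\le1/4$. The estimates above give $\|y\|\le2.5\|e\|/\gamma$ and $\|h\|\le3\|e\|/\gamma$. Put $\lambda=\lambda_{\min}(C^*C)$ and $r'=(Bt)^2\odot r$. The eigenvector equation reads $M^*r'=\lambda(\one+h)/t^2$, or
\[
G^*r'=B^T(\conj(e)\odot r')+\lambda(\one+h)/t^2.
\]
From \eqref{eq:pyth} and the Rayleigh quotient of $x_\gnd/t$,
\[
\sqrt\lambda\,\|(\one+h)/t\|=\|(Bt)\odot r\|\le1.2\|e\|,\qquad\sqrt\lambda\le1.44\|e\|/\sqrt n\le1.44q\gamma.
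\]
Therefore $\|G^*r'\|\le(1.44+2.16)q\gamma\|e\|$, and $\|G^+r'\|\le\|G^*r'\|/\gamma^2\le3.6q\|e\|/\gamma$. Also $|t_i^{-1}-t_i|\le2.25\zeta$, so $\|r-r'\|\le2.7\zeta\|e\|$. Using $G^+G=\Pi$, we get
\[
\|\Pi h-G^+e\|=\|G^+r+G^+(e\odot Bh)\|\le(6.6q+2.7\zeta)\|e\|/\gamma.
\]
Finally, $y\perp x_{\min}$ gives $\sum_ih_i/t_i^2=-\|y\|^2$. Hence
\[
\|h-\Pi h\|=\frac{|\one^Th|}{\sqrt n}\le\frac{\|y\|^2}{\sqrt n}+\frac{45}{16}\zeta\|h\|\le(6.25q+8.5\zeta)\frac{\|e\|}{\gamma}.
\]
Adding the last two bounds proves \eqref{eq:eig2}.\hfill\IEEEQED

\section{Validity of the Certificate (Proposition~\ref{prop:cert})}\label{app:cert}

Define the real-linear map $Wy=w_p^{1/2}\odot\Re y+\jj\,w_q^{1/2}\odot\Im y$. It satisfies $|D^{1/2}y|\le|Wy|\le|\bar D^{1/2}y|$, and $\mu=W^2\conj(s(v)-\tilde s)$.

\begin{lem}\label{lem:expand}
Fix $v\in\Omega$. For $z\in\C^n$, let $\Delta=\conj[s(v\odot z)-s(v)]$ and
\[
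\Phi(z)\coloneqq\|W\Delta\|^2+\sum_iw_{u,i}u_i\tilde u_i(|z_i|-1)^2.
\]
Then
\begin{equation}\label{eq:expand}
f(v\odot z)-f(v)=\Phi(z)+z^*N(v)z-\one^TN(v)\one.
\end{equation}
The point $v$ is stationary if and only if $N(v)\one=L(v)^*\mu+\tau$ vanishes. If $v\odot z\in\Omega$, then
\begin{equation}\label{eq:Phi}
\Phi(z)\ge\sum_i\alpha_i\|(D^{1/2}L(v)z)_{(i)}\|^2.
\end{equation}
\end{lem}
\begin{IEEEproof}
The power terms of $f$ change by $\|W\Delta\|^2+2\Re(\mu^*\Delta)$. By \eqref{eq:diff},
\[
2\Re(\mu^*\Delta)=2\Re\bigl[(\mu\odot Bz)^*L(v)z\bigr]+2\Re(\mu\odot s(v))^TB(|z|^2-\one).
\]
For the magnitude terms, use
\[
(u_i|z_i|-\tilde u_i)^2-(u_i-\tilde u_i)^2=u_i\tilde u_i(|z_i|-1)^2+u_i(u_i-\tilde u_i)(|z_i|^2-1).
\]
Summing gives \eqref{eq:expand}. The stationarity criterion follows because $\Phi(\one+h)=O(\|h\|^2)$.

If $v\odot z\in\Omega$, then $|z|\ge a$. Dividing the block of \eqref{eq:diff} at bus $i$ by $\conj z_i$ gives
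\[
\|(D^{1/2}L(v)z)_{(i)}\|\le\frac{\|(W\Delta)_{(i)}\|}{a_i}+\Bigl(1+\frac1{a_i}\Bigr)\|(D^{1/2}s(v))_{(i)}\|\,\bigl||z_i|-1\bigr|.
\]
Apply Cauchy--Schwarz to the two terms and sum over $i$ to obtain \eqref{eq:Phi}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cert}]
Since $S(v)\one=N(v)\one$, Lemma~\ref{lem:expand} gives
\begin{equation}\label{eq:lower}
f(v\odot z)-f(v)\ge z^*S(v)z-\one^TS(v)\one\qquad\text{whenever }v\odot z\in\Omega.
\end{equation}
Such $z$ satisfy $|z|\le3a$, which proves the bound. Every point outside $\Omega$ has $f>\frac14\min_iw_{u,i}\tilde u_i^2$, which proves the last claim.
\end{IEEEproof}

\section{Exactness and Refinement (Theorem~\ref{thm:cert})}\label{app:exact}

\subsection{Preliminaries}

Write $f(v_\gnd\odot y)=\|F(y)-\xi\|^2$, where
\[
F(y)=\bigl(W\conj[s(v_\gnd\odot y)-s_\gnd],\ \omega\odot(|y|-\one)\bigr),\qquad\xi=\bigl(W\conj\epsilon_s,\ w_u^{1/2}\odot\epsilon_u\bigr).
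\]
Thus $\|\xi\|=\epsilon$. For such vectors, the block at bus $i$ also includes the $i$-th magnitude coordinate. By \eqref{eq:diff}, $F(\one+g)=Jg+Q(g)$ with
\begin{align*}
Jg&=\bigl(W[L(v_\gnd)g+2\conj(s_\gnd)\odot B\Re g],\ \omega\odot\Re g\bigr),\\
Q(g)&=\bigl(W[\conj(Bg)\odot L(v_\gnd)g+\conj(s_\gnd)\odot B|g|^2],\ \omega\odot(|\one+g|-\one-\Re g)\bigr).
\end{align*}
Since $0\le|1+g_i|-1-\Re g_i\le|g_i|^2/2$, \eqref{eq:K} gives
\begin{equation}\label{eq:Q}
\|Q(g)\|\le\|g\|\bigl(\|\bar Gg\|_\bus+2K\|\omega\|_\infty\|g\|_\infty\bigr).
\end{equation}
On the real subspace $T=\{g:\Im(\one^Tg)=0\}$ we have
\begin{equation}\label{eq:J}
\|Gg\|\le3K\|Jg\|,\qquad\|g\|\le4K\|Jg\|/\gamma_*,\qquad\rho\|\Im g\|\le\|Jg\|.
\end{equation}
The first bound follows from the formula for $J$ and \eqref{eq:K}. The second follows from the first and $\|g\|\le\|\Re g\|+\|\Pi g\|$, and it shows that $\rho>0$. The third is the definition of $\rho$, applied to the direction $(\dot\theta,\dot u)=(\Im g,u_\gnd\odot\Re g)$.

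If the mean $z_0$ of $z\in\C^n$ is real and nonnegative, then $\||z|-z_0\one\|\le\|\Pi z\|$. Hence
\begin{equation}\label{eq:align}
\|z-\one\|\le2\|\Pi z\|+\bigl\||z|-\one\bigr\|.
\end{equation}

Call $v=v_\gnd\odot y$ \emph{regular} if $\||y|-\one\|_\infty\le1/10$ and $\|\bar Gy\|_\bus\le\gamma_*/10$. When $\zeta\le1/10$, regular points lie in the interior of $\Omega$. The hypotheses of the next lemma bound the residual one bus at a time, which is what allows Theorem~\ref{thm:gauss} to avoid $\sqrt n$.

\begin{lem}\label{lem:regular}
Let $\zeta\le1/10$ and let $v=v_\gnd\odot y$ be regular. Put $R=\|F(y)-\xi\|_\bus$ and $\ell(z)=\|D^{1/2}L(v)z\|$. For all $z$ and $i$,
\begin{gather}
\ell(z)\ge0.7\gamma\|\Pi z\|,\qquad\|\bar D^{1/2}L(v)z\|\le1.6K\ell(z),\label{eq:transfer}\\
\alpha_i\ge\frac1{32K^2},\qquad|\tau_i|\le3K\omega_iR,\qquad|z^*N(v)z|\le3.2KR\|z\|\ell(z)+\|\tau\|_\infty\|z\|^2.\label{eq:coef}
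\end{gather}
If $v$ is stationary and
\begin{equation}\label{eq:suff}
\frac{5KR}{\gamma}+\frac{2.1\|\tau\|_\infty}{\gamma^2}<\frac1{32K^2},
\end{equation}
then $v$ is the unique minimizer of $f$ over $\Omega$ and the unique zero of $\delta$.
\end{lem}
\begin{IEEEproof}
First let $z$ lie in the hyperplane $y\odot z\perp\one$, and put $b=\|G(y\odot z)\|\ge0.9\gamma\|z\|$. Then $\|(\bar Gy)\odot Bz\|\le\gamma\|z\|/10\le b/9$. By \eqref{eq:base},
\[
\ell(z)\ge0.9(b-b/9)=0.8b,\qquad\|\bar D^{1/2}L(v)z\|\le1.1(K+1/9)b.
\]
This proves \eqref{eq:transfer} on the hyperplane. It also shows that the hyperplane does not contain $\one$, because $\ell(\one)=0$. Adding a multiple of $\one$ changes no term of \eqref{eq:transfer}, so it holds for all $z$.

By \eqref{eq:diff},
\[
\|(\bar D^{1/2}s(v))_{(i)}\|\le0.11\gamma_*+1.21K\omega_i\le1.32K\omega_i.
\]
Also $1/a_i\le22/9$ and $w_{u,i}u_i\tilde u_i\ge0.81\omega_i^2$. Hence $1/\alpha_i\le6+26K^2\le32K^2$. Let $r=W\conj(s(v)-\tilde s)$, so that $|\mu|\le\bar D^{1/2}|r|$ and $\|r\|_\bus\le R$. Then $|\tau_i|\le\omega_iR\sqrt{1.1^2+(2.64K)^2}\le3K\omega_iR$ by Cauchy--Schwarz. Similarly, $|(\mu\odot Bz)^*L(v)z|\le R\|z\|\,\|\bar D^{1/2}L(v)z\|$. This completes \eqref{eq:coef}.

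If $v$ is stationary, then $S(v)\one=0$. For nonzero $z\perp\one$, \eqref{eq:transfer}--\eqref{eq:suff} give
\[
z^*S(v)z\ge\Bigl(\frac1{32K^2}-\frac{5KR}{\gamma}-\frac{2.1\|\tau\|_\infty}{\gamma^2}\Bigr)\ell(z)^2>0.
\]
So $S(v)\succeq0$, its kernel is spanned by $\one$, and $\delta(v)=0$. If $v\odot z\in\Omega$ and $f(v\odot z)\le f(v)$, then \eqref{eq:lower} forces $z=c\one$. Then \eqref{eq:expand} gives $\Phi(z)=0$, so $|c|=1$. By Proposition~\ref{prop:cert}, every zero of $\delta$ is a minimizer over $\Omega$.
\end{IEEEproof}

\subsection{Proof of part (a)}

The hypothesis gives $\zeta\le1/400$. The set $V=\{f\le\epsilon_*^2\}$ is compact and contains $v_\gnd$. For $v_\gnd\odot y\in V$ we have $\|F(y)\|\le2\epsilon_*$, so $\||y|-\one\|_\infty\le1/200$. By \eqref{eq:diff} and Cauchy--Schwarz,
\begin{equation}\label{eq:stable}
\|Gy\|\le\frac{\sqrt{1+(2.005K)^2}}{0.995}\|F(y)\|\le2.5K\|F(y)\|.
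\end{equation}
Thus $\|\bar Gy\|\le5K^2\epsilon_*\le\gamma_*/10$, and every point of $V$ is regular.

Let $v\in V$ be stationary. Then $R\le\epsilon_*$, so $|\tau_i|\le3K\omega_i\epsilon_*$. Stationarity also gives $\tau=-L(v)^*\mu$, so by \eqref{eq:base},
\[
|\tau_i|\le\|\bar D^{1/2}L(v)_{:,i}\|\,\epsilon_*\le(1.21\|\bar G_{:,i}\|+0.11\gamma)\epsilon_*.
\]
Taking the better bound at each bus yields $\|\tau\|_\infty\le3K(\kappa+1)\gamma\epsilon_*$. The left side of \eqref{eq:suff} is then at most $11.3/(400K^2)<1/(32K^2)$. Hence Lemma~\ref{lem:regular} applies to every stationary point in $V$. Global minimizers exist, lie in $V$, and are stationary, so (a) follows.\hfill\IEEEQED

\subsection{Proof of part (b)}

Here $\epsilon/\gamma_*\le10^{-4}/(K^5\kappa_u)$. From $\zeta\le1/400$ and \eqref{eq:K},
\[
\|e\|\le1.01\|D^{1/2}\epsilon_s\|+2.01K\|\omega\odot(t-\one)\|\le2.3K\epsilon.
\]
So $q\le1/100$, and \eqref{eq:eig1} gives $\|h\|\le2.4K\epsilon/\gamma$ and $\|Gh\|\le4.7K\epsilon$. Choose the phase of $x_{\min}$ so that $c\ge0$ in Lemma~\ref{lem:eig}. The vector $y=\tilde u\odot x_{\min}/v_\gnd$ satisfies $cy=\one+h$ and $\|y/t\|=\sqrt n$. Therefore
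\[
\sqrt n\,|c-1|\le\|(\one+h)/t-\one\|\le\frac{\|h\|+\|t-\one\|}{1-\zeta}.
\]
Since $\|t-\one\|\le\epsilon/\gamma_*$, we get $c\ge0.99$ and
\[
\|y-\one\|\le\|h\|+|c-1|\,\|y\|\le6K\epsilon/\gamma_*,\qquad\|\bar Gy\|\le5K^2\epsilon.
\]
Now \eqref{eq:diff} gives
\[
\|F(y)\|\le1.01\|\bar Gy\|+3.01K\|\omega\|_\infty\|y-\one\|\le24K^2\kappa_u\epsilon.
\]
Hence $f(\tilde u\odot x_{\min})^{1/2}\le25K^2\kappa_u\epsilon\le\epsilon_*$.

For the error bound, write $v_\wls=v_\gnd\odot(\one+g)$, with the phase chosen so that $\one+g$ has nonnegative mean. Then $g\in T$, and $\|F(\one+g)\|\le2\epsilon$ by optimality. By \eqref{eq:stable} and \eqref{eq:align},
\[
\|Gg\|\le5K\epsilon,\qquad\|g\|\le12K\epsilon/\gamma_*\le0.0012/(K^4\kappa_u).
\]
So \eqref{eq:Q} gives $\|Q(g)\|\le29K^2\kappa_u\epsilon\|g\|\le0.04\epsilon$, and \eqref{eq:J} gives $\|\Im g\|\le2.04\epsilon/\rho$. The claim follows from $|\arg(1+g_i)|\le|\Im g_i|/(1-|g_i|)$.\hfill\IEEEQED

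\section{Gaussian Noise (Theorem~\ref{thm:gauss})}\label{app:gauss}

We show that the solution of the linearized problem is nearly stationary and has a small residual at every bus. Expansion \eqref{eq:expand} then forces every minimizer over $\Omega$ to be close to it, and Lemma~\ref{lem:regular} applies.

Write $X\lesssim Y$ if $X\le c\bar K^cY$ for an absolute constant $c$ that does not depend on $c_0$. Put
\[
\beta=\|B\|_\op+\sqrt{\log(n/p)}\ge1,\qquad\varphi=\beta^2\sqrt{\reff}/\gamma_*.
\]
By \eqref{eq:gauss}, $(\beta+\varphi)/\gamma_*\le2/(c_0\bar K^{c_0})$. Any quantity that is $\lesssim(\beta+\varphi)/\gamma_*$ can therefore be made smaller than a prescribed absolute constant by the choice of $c_0$. We use this finitely many times. All linear maps and inner products below are real.

\emph{Step 1: the linearized solution.}
The vector $\xi$ is standard Gaussian on the space of real coordinates with positive weight, and $F$, $J$ and $Q$ take values in this space. Let $J^+$ be the pseudoinverse of $J$ restricted to $T$. Set
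\[
g=J^+\xi,\qquad\xi'=\xi-Jg.
\]
Then $\xi'$ is orthogonal to $J(T)$ and independent of $g$. By \eqref{eq:J} and \eqref{eq:K},
\[
\|J^+\|_\op\lesssim1/\gamma_*,\qquad\|\bar GJ^+\|_\op\lesssim1,\qquad\|J^+\|_F\lesssim\sqrt{\reff}/\gamma_*.
\]
For the last bound, write $J^+=G^+(GJ^+)+(I-\Pi)J^+$ and note that the second term has rank at most one.

A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $b$ with probability at most $e^{-b^2/2}$~\cite[Thm.~5.6]{blm}. Hence, for any fixed linear map $M$,
\begin{equation}\label{eq:conc}
\Pr\bigl\{\|M\xi\|>\|M\|_F+2\beta\|M\|_\op\bigr\}\le e^{-2\beta^2}\le p/(7n).
\end{equation}
Each bus block has real dimension at most $2\|B\|_\op^2+1\le3\beta^2$. Applying \eqref{eq:conc} $4n+1$ times gives
\begin{equation}\label{eq:event}
\|\xi\|_\bus,\ \|\xi'\|_\bus,\ \|\bar Gg\|_\bus\lesssim\beta,\qquad\|g\|_\infty\lesssim\beta/\gamma_*,\qquad\|g\|\lesssim\varphi/\beta.
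\end{equation}
Put $y_1=\one+g$ and $v_1=v_\gnd\odot y_1$. It follows that $\zeta\le1/10$ and that $v_1$ is regular. By \eqref{eq:Q}, $\|Q(g)\|\lesssim\varphi$. The residual $F(y_1)-\xi=Q(g)-\xi'$ therefore has bus norm $\lesssim\beta+\varphi$.

\emph{Step 2: the gradient at $v_1$.}
Let $Q'$ be the derivative of $Q$ at $g$. Using $\bigl|(1+g_i)/|1+g_i|-1\bigr|\le2|g_i|$, we find
\[
\|(Q'x)_{(i)}\|\le|x_i|\,\|(\bar Gg)_{(i)}\|+|g_i|\,\|(\bar Gx)_{(i)}\|+4K\omega_i|g_i||x_i|\lesssim\beta|x_i|+|g_i|\,\|(\bar Gx)_{(i)}\|.
\]
Each bus block of $\bar GJ^+$ has Frobenius norm $\lesssim\beta$. Thus
\[
\|Q'J^+\|_\op\lesssim\beta/\gamma_*,\qquad\|Q'J^+\|_F\lesssim\beta\|J^+\|_F+\beta\|g\|\lesssim\varphi.
\]
These estimates use only the bounds on $g$ in \eqref{eq:event}. Conditioning on $g$ and applying \eqref{eq:conc} once more gives $\|(Q'J^+)^T\xi'\|\lesssim\varphi$. The total failure probability is at most $(4n+2)p/(7n)\le p$, and the rest of the proof is deterministic.

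For $x\in T$ we have $x=J^+Jx$ and $\langle\xi',Jx\rangle=0$. The derivative of $\|F(y)-\xi\|^2$ at $y_1$ in the direction $x\in T$ therefore satisfies
\begin{equation}\label{eq:grad}
\bigl|2\langle Q(g)-\xi',Jx+Q'x\rangle\bigr|\lesssim\varphi\|Jx\|.
\end{equation}

\emph{Step 3: growth over $\Omega$.}
Let $v=v_1\odot z\in\Omega$, with the phase chosen so that $z$ has nonnegative mean. Put $h=z-\one$, and form $\Phi=\Phi(z)$, $\ell$ and $N$ at the base point $v_1$. By \eqref{eq:Phi} and \eqref{eq:coef}, $\ell(h)\lesssim\sqrt\Phi$. Also $\Phi\ge0.81\|\omega\odot(|z|-\one)\|^2$. Hence \eqref{eq:transfer} and \eqref{eq:align} give $\|h\|\lesssim\sqrt\Phi/\gamma_*$. Then \eqref{eq:coef} gives $|h^*Nh|\lesssim\Phi\,(\beta+\varphi)/\gamma_*$, so $|h^*Nh|\le\Phi/2$.

If $h'$ differs from $h$ by a multiple of $\one$ and $\|h'\|\le3\|h\|$, then \eqref{eq:base} and \eqref{eq:transfer} give
\begin{equation}\label{eq:back}
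\|\bar G(y_1\odot h')\|\lesssim\ell(h)+\gamma_*\|h'\|\lesssim\sqrt\Phi.
\end{equation}
Take $h'=h-\jj\psi\one$ with $\psi=\Im(y_1^Th)/(\one^Ty_1)$. The denominator is real and at least $0.9n$, so $\|h'\|\le3\|h\|$ and $x\coloneqq y_1\odot h'$ lies in $T$. Moreover,
\[
\|Jx\|\le\|\bar Gx\|+3K\|\omega\|_\infty\|x\|\lesssim\sqrt\Phi.
\]
By \eqref{eq:expand}, the derivative in \eqref{eq:grad} equals $2\Re(\one^TNh')$. This equals $2\Re(\one^TNh)$, because $\one^TN\one$ is real. We conclude that
\[
f(v)-f(v_1)=\Phi+2\Re(\one^TNh)+h^*Nh\ge\Phi/2-2|\Re(\one^TNh)|,\qquad|\Re(\one^TNh)|\lesssim\varphi\sqrt\Phi.
\]

\emph{Step 4: the minimizer.}
Let $v$ minimize $f$ over the compact set $\Omega$. Since $f(v)\le f(v_1)$, Step~3 gives $\sqrt\Phi\lesssim\varphi$. Put $y=y_1\odot z$. From $|v_1|\le\frac{11}9\tilde u$ we get $\|F(y)-F(y_1)\|^2\le\frac{11}9\Phi$. Together with Step~1 and \eqref{eq:back} for $h'=h$, this yields
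\[
R=\|F(y)-\xi\|_\bus\lesssim\beta+\varphi,\qquad\|\bar Gy\|_\bus\lesssim\beta+\varphi,\qquad\bigl\||y|-\one\bigr\|_\infty\lesssim(\beta+\varphi)/\gamma_*.
\]
So $v$ is regular. It is therefore interior to $\Omega$, and hence stationary. By \eqref{eq:coef}, the left side of \eqref{eq:suff} multiplied by $32K^2$ is $\lesssim(\beta+\varphi)/\gamma_*$. Thus \eqref{eq:suff} holds, and Lemma~\ref{lem:regular} completes the proof.\hfill\IEEEQED

\end{document}
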